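# MARTINGALE ESTIMATORS WITH SPLITTING FOR THE $GI/G/s$ QUEUE IN HEAVY TRAFFIC

Claude

*Autonomous unpublished manuscript*

Must a queue become harder to simulate as its traffic intensity $\rho$ approaches one? For the mean steady-state waiting time in the single-server queue, the martingale estimator of Henderson and Glynn has a variance constant that is $O((1-\rho)^{-2})$, and the Minh–Sorli estimator attains order $(1-\rho)^{-1}$. We combine a martingale control with splitting. For any fixed number of servers, and inputs with finite moments of all orders, the variance constant per simulated customer becomes $O(\log^2(1/(1-\rho)))$. If the service time is also spread out, it becomes $O(1)$, and $O(\delta^{-2})$ customers suffice for absolute error $\delta$ at a fixed confidence level, uniformly as $\rho\to1$. This cost is optimal in the worst case among estimators that see the interarrival law only through samples and its first two moments.

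**Introduction.** The efficiency of a steady-state estimator is usually measured by its time average variance constant (TAVC), the variance appearing in its central limit theorem (CLT). For the sample mean of the waiting times in the $GI/G/1$ queue, the TAVC grows like $(1-\rho)^{-4}$ (Asmussen 1992). Henderson and Glynn (2002, Theorem 10) subtract a martingale built from the Brownian approximation to the queue. Assuming exponential moments, they reduce the TAVC to $O((1-\rho)^{-2})$.

A better order is known. The estimator of Minh and Sorli (1983), which is based on idle periods, typically has a TAVC of order $(1-\rho)^{-1}$; see Henderson (1997) and Henderson and Glynn (2002, Remark 4). Minh (1987) gives a multiserver counterpart. Wang and Wolff (2003, 2005) gain large factors by using equilibrium idle periods and conditioning, and their conditional estimators are exact for Poisson arrivals. Other approaches include importance sampling (Asmussen 1990), martingale controls for networks (Henderson and Meyn 2020), and the joint optimization of controls and likelihood ratios (Henderson and Pasupathy 2026). For general input laws we know of no published order below $(1-\rho)^{-1}$, even with one server.

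In this paper we remove the last power of $1-\rho$, for any fixed number of servers. If the inputs have finite moments of all orders, only a squared logarithm remains. If the service time is also spread out, for example if it has a density, the TAVC is bounded. In that case we also obtain an error bound for every simulation budget, including budgets far below the relaxation time of the queue. The estimators need only samples of the inputs and their first two moments, and we prove a matching lower bound for such estimators.

The ingredients of the algorithm are not new. Repeating selected stretches of a trajectory is the idea of RESTART (Villén-Altamirano and Villén-Altamirano 1991). Our separate entry and exit thresholds resemble its prolonged retrials (see Budde and Hartmanns 2021). Merging trajectories so as to conserve total weight comes from the weighted ensemble method of Huber and Kim (1996), whose variance for a fixed chain is analyzed through Poisson's equation by Webber et al. (2020). Our contribution is to apply these devices to the boundary term left by a martingale control, and to prove estimates that are uniform in $\rho$.

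Section 1 explains the idea through an example. In §2 we construct the control for the $GI/G/s$ queue, and in §3 we add splitting. The main results are in §4, and §5 discusses higher moments and open issues. The proofs are in the appendix.

## 1. A motivating example.

EXAMPLE 1. Consider an $M/G/1$ queue with mean service time 1. Let $X$ be a service time minus an interarrival time, and let $H$ be an idle period. By the formula of Marshall (1968), the mean waiting time is
$$\frac{EX^2}{-2EX}-\frac{EH^2}{2EH}.$$
The Minh–Sorli estimator replaces the last term by its sample version. The idle periods are i.i.d. exponential with mean $1/\rho$, and $n$ customers produce about $(1-\rho)n$ of them. The delta method gives the TAVC $2\rho^{-2}(1-\rho)^{-1}$.

Each idle period thus carries a bounded amount of noise. The TAVC grows because almost all of the effort is spent far from the empty state.

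The following heuristic suggests a remedy. For each idle period, the queue spends of order $2^j$ steps at workloads near $2^j$. Suppose we could simulate only a fraction $R^{-j}$ of those steps and give them weight $R^j$. The cost per idle period would be of order $\sum_j(2/R)^j$, which is bounded when $R=3$. The large weights would do little harm if changes in a large workload had little influence on the next idle period. The rest of the paper makes this precise.

## 2. Waiting times in the $GI/G/s$ queue.

Fix $s\ge1$. Let $\overline U$ and $V$ be independent nonnegative r.v.s with a common mean, which we take as the unit of time. The $\rho$th system has $s$ first-come-first-served servers, i.i.d. service times distributed as $V$, and independent i.i.d. interarrival times distributed as $U=\overline U/(s\rho)$. Put
$$X\triangleq V-sU,\qquad \epsilon\triangleq-EX=(1-\rho)/\rho.$$

CONDITION 1. The r.v.s $\overline U$ and $V$ have finite moments of all orders and are not both constant.

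CONDITION 2. The r.v. $V$ is spread out, i.e., some convolution power of its law has a nonzero absolutely continuous component. When $s=1$, it suffices that either $V$ or $\overline U$ is spread out.

Condition 1 is assumed throughout. Apart from excluding the deterministic queue, in which nobody waits in steady state, it is weaker than the hypothesis of Henderson and Glynn (2002, Theorem 10). Since $V-\overline U$ is nondegenerate with mean zero, we may fix $c_0\in(0,1]$ and $\rho_0\in[1/2,1)$ such that
$$P(X\ge c_0)\ge c_0\qquad\text{for }\rho_0\le\rho<1.\tag{1}$$
We consider only these values of $\rho$.

The state seen by an arrival is the vector $w=(w_1,\dots,w_s)$ of server workloads in increasing order, so that $w_1$ is the waiting time. To *simulate a customer* is to generate a fresh pair $(\overline U,V)$, form
$$y=(w_1+V-U,\ w_2-U,\ \dots,\ w_s-U),$$
and replace $w$ by the increasing rearrangement $w'$ of $(y_1^+,\dots,y_s^+)$. This defines a Markov chain $W=(W_n:n\ge0)$ with transition kernel $P$.

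The chain is Harris ergodic (Asmussen 2003, Chapter XII, §2), and its stationary law $\pi$ has finite moments of all orders (Kiefer and Wolfowitz 1956). We wish to estimate $\alpha\triangleq\int w_1\,\pi(dw)$.

Let $Z=Z(w)\triangleq\sum_iw_i$ be the total workload, and let $Y\triangleq\sum_iy_i^-$ be the capacity left unused during the step. A prime denotes evaluation at $w'$. Then
$$Z'=Z+X+Y,\qquad\text{and so}\qquad E_\pi Y=\epsilon.\tag{2}$$
Define
$$u(w)\triangleq\frac{EU}{2\epsilon}Z^2-\frac12\sum_iw_i^2,\qquad a\triangleq\frac{EU\,EX^2}{2\epsilon}-\frac12E(V^2-2UV+sU^2),$$
$$B\triangleq (EU)\Big(Z'Y-\frac{Y^2}2\Big)+\frac\epsilon2\sum_i(y_i^-)^2.$$

PROPOSITION 1. *We have $w_1+(P-I)u(w)=a+E_wB/\epsilon$. Consequently,*
$$\alpha=a+\beta,\qquad\text{where }\beta\triangleq E_\pi B/E_\pi Y.\tag{3}$$

For $s=1$, $u(w)=w^2/(2\epsilon)$ is the function used by Henderson and Glynn (2002), $B=-Y^2/2$, and (3) is Marshall's formula. Quadratic identities of this kind are also classical for several servers (Kingman 1970, Minh 1987).

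The constant $a$ involves only the first two moments of the inputs. It remains to estimate $\beta$, and both $B$ and $Y$ vanish unless a server runs out of work.

## 3. Splitting near the boundary.

Fix integers $R\ge1$ and $J\ge0$. For $0\le j\le J$, we define a *$j$-run* recursively.

DEFINITION 1. A $j$-run from the state $w$ repeats the following until it stops.

1. If $Z(w)\ge2^{j+1}$, stop and return $w$.
2. Otherwise, if $j\ge1$ and $Z(w)\le2^{j-1}$, carry out $R$ independent $(j-1)$-runs from $w$, one after another. Select one of the $R$ returned states uniformly at random as the new $w$.
3. Otherwise, simulate a customer. This customer has *class* $j$ and *weight* $R^j$.

Our simulation is a single $J$-run from any fixed state, with instruction 1 omitted in class $J$, so that it never stops. Number *all* simulated customers in order of execution, including those in runs that are not selected. Let customer $k$ have weight $\omega_k$, move the state from $x_k$ to $x_k'$, and produce the values $B_k$ and $Y_k$. With the convention $0/0=0$, the estimator is
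$$\hat\alpha_n\triangleq a+\frac{\sum_{k=1}^n\omega_kB_k}{\sum_{k=1}^n\omega_kY_k}.\tag{4}$$

The index $n$ measures the total work. Indeed, when $R\ge2$, the completed executions of instruction 2 are internal nodes of a forest whose leaves are customers, and each has at least two children. Instruction 2 is therefore begun at most $n+J$ times during the first $n$ customers. Only $O(1+RJ)$ states are stored at any time.

Splitting preserves the martingale structure of the chain. To see this, we describe the simulation by a measure of total mass $R^J$. If the innermost run in progress has class $j$, give its current state mass $R^j$. Each run in progress of class $i<J$ has $R-1$ siblings. Give each sibling mass $R^i$, placed at its starting state if it has not begun and at its returned state if it has finished. Let $\mu_n$ be this measure just before customer $n+1$ is simulated.

PROPOSITION 2. *If $f$ has at most polynomial growth, then*
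$$\mu_nf-\mu_0f=\sum_{k=1}^n\omega_k[f(x_k')-f(x_k)]+\Sigma_n(f),\tag{5}$$
*where $\Sigma_n(f)$ has one term for each selection made before customer $n+1$. A selection among $j$-runs that returned $e_1,\dots,e_R$ contributes a term with conditional mean zero and conditional variance at most $R^{2j+1}\sum_if(e_i)^2$. In particular,*
$$\mu_nf-\mu_0f-\sum_{k=1}^n\omega_k(P-I)f(x_k)$$
*is a martingale.*

## 4. Performance in heavy traffic.

Our main result bounds the TAVC of (4).

THEOREM 3. *Suppose that Condition 1 holds and $\rho_0\le\rho<1$. For any $R$ and $J$, $\hat\alpha_n\to\alpha$ a.s. and*
$$n^{1/2}(\hat\alpha_n-\alpha)\Rightarrow\sigma N(0,1)$$
*as $n\to\infty$. With $J=\lceil\log_2(1/\epsilon)\rceil$, the constant $\sigma^2=\sigma^2(\rho)$ behaves as follows as $\rho\to1$.*

1. *If $R=2$, then $\sigma^2(\rho)=O(\log^2(1/(1-\rho)))$.*
2. *If $R=3$ and Condition 2 also holds, then $\sigma^2(\rho)=O(1)$.*

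REMARK 1. Part 1 needs no smoothness. It improves the orders $(1-\rho)^{-2}$ and $(1-\rho)^{-1}$ for every nondegenerate queue covered by Henderson and Glynn (2002, Theorem 10).

REMARK 2. With $J=0$ there is no splitting, and for $s=1$ we recover the Minh–Sorli estimator. The proof gives $\sigma^2(\rho)=O((1-\rho)^{-1})$ when $J=0$, for every $s$. Example 1 shows that this order is attained.

A small TAVC could conceal a long initial transient. We can avoid this by limiting the height that the simulation reaches. Given a budget $n$, take $R=3$ and $J=\lfloor\frac18\log_2n\rfloor$, and let $w^*$ be the state with all components equal to $2^J/s$. Carry out independent $J$-runs from $w^*$, now with instruction 1 in force, and halt as soon as $n$ customers have been simulated. Let $\tilde\alpha_n$ be the resulting value of (4).

THEOREM 4. *Suppose that Conditions 1 and 2 hold. There is a constant $C$ such that, for all $\rho\in[\rho_0,1)$, $n\ge1$ and $t>0$,*
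$$P\big(|\tilde\alpha_n-\alpha|>tn^{-1/2}\big)\le C\,(t^{-1/2}+n^{-1/2}).$$

At any fixed confidence level, absolute error $\delta\le1$ therefore costs $O(\delta^{-2})$ customers, uniformly in $\rho$. No warm-up or pilot simulation is needed. Our last result shows that this cost cannot be lowered on the basis of the same information.

THEOREM 5. *Let $s\ge1$ and let $V$ be uniform on $[1/2,3/2]$. There exist $\rho_1<1$ and a family of laws for $\overline U$, supported in a common bounded interval and all having mean $1$ and variance $1/12$, with the following properties for $\rho\in[\rho_1,1)$.*

1. *Theorem 4 holds with one constant $C$ for the whole family.*
2. *Let $\check\alpha$ be any estimator computed from $n$ independent samples of $\overline U$ and auxiliary randomness. It may depend on $\rho$, the law of $V$ and the family, but not on which member is being sampled. Then, for some member,*
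$$P\big(|\check\alpha-\alpha|\ge n^{-1/2}/10\big)\ge1/4.$$

## 5. Extensions and open issues.

For one server, Theorem 3 extends to higher moments of the steady-state waiting time $W_\infty$. Taking stationary expectations in $(w+X)^{k+1}=(w')^{k+1}+(-Y)^{k+1}$ gives
$$(k+1)\epsilon\,EW_\infty^k=\sum_{i=2}^{k+1}\binom{k+1}{i}EX^i\,EW_\infty^{k+1-i}-E_\pi(-Y)^{k+1}.$$
By induction, $EW_\infty^k=a_k+\epsilon^{1-k}E_\pi B^{(k)}/E_\pi Y$. Here $a_k$ is determined by the first $k+1$ moments of $X$, and $B^{(k)}$ is a polynomial in $Y$ with no constant term and with coefficients bounded in $\rho$.

The proof of Theorem 3 applies to any numerator lying in all of the classes $\mathcal O_r$ defined in the appendix, and $B^{(k)}$ does so. Under Conditions 1 and 2, the TAVC for $EW_\infty^k$ is therefore $O((1-\rho)^{-2k+2})$. Under Condition 1 alone there is an extra squared logarithm. The exponents reported by Henderson and Glynn (2002, Remarks 3 and 4) are $-2k$ for their estimator and $-2k+1$ for the Minh–Sorli estimator.

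We have not determined whether the logarithms can be removed when Condition 2 fails, as it does in the $M/D/s$ queue with $s\ge2$. Our constants depend on $s$ and on the input laws, so the results do not address many-server limits. Finally, Theorem 5 does not restrict methods that use the interarrival law analytically.

## Appendix: Proofs.

We first fix notation and prove the results above. The proofs use Lemmas 6–10, which follow them and do not depend on Theorems 3–5.

Choose $0<a_0<b_0$ with $p_0\triangleq P(V\le a_0,\overline U\ge b_0)>0$. The letters $C$ and $c$ denote positive constants that do not depend on $\rho$, $n$, $J$ or the state. Besides the exponents in use, they depend only on $s$, the law of $V$, upper bounds on the moments of $\overline U$, the numbers $c_0,a_0,b_0$, and a lower bound on $p_0$. If Condition 2 holds only through $\overline U$, they may also depend on its law.

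Put
$$D\triangleq sw_s-Z,\qquad d\triangleq1+D,\qquad z\triangleq1+Z,\qquad \xi\triangleq1+V+2\overline U,\qquad F_q\triangleq d^qz^{-3}.$$
Then $w_s-w_1\le D\le(s-1)(w_s-w_1)$, $d\le sz$, and $Y\le sU\le2\overline U$. Considering separately the cases $w_1+V\le w_s$ and $w_1+V>w_s$ gives
$$D'\le\max\{D-V,(s-1)V\},\qquad w_s'-w_1'\le\max\{w_s-w_1,V\}.\tag{A1}$$
The first of these inequalities goes back to Kiefer and Wolfowitz (1955). It yields $d'\le s\xi d$. Since $|Z'-Z|\le\xi-1$, we also have $z/\xi\le z'\le\xi z$.

For a function $\phi$ of $(w,\overline U,V)$, possibly depending on $\rho$, write $\phi\in\mathcal O_r$ if
$$|\phi|\le C(\xi d)^qz^{-r}$$
for some $C$ and $q$ independent of $\rho$. The indices $r$ add under multiplication. If $f(w)\in\mathcal O_r$, then $f(w')\in\mathcal O_r$. If $\phi\in\mathcal O_3$, then $E_w|\phi|\le CF_q(w)$ for all large $q$.

If $Y=0$, then $B=0$. If $Y>0$, then $U>w_1$ and $w_1'=0$, so that $z\le s\xi d$ and $Z'\le sD'$. Hence, for every $r\ge0$,
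$$Y+|B|\le C\xi^{r+2}d^{r+1}z^{-r}.\tag{A2}$$

Set $g\triangleq B-\beta Y$. Lemma 8 gives $|\beta|\le C$, so $g$ lies in every $\mathcal O_r$. Let $v$ be the solution to Poisson's equation $v(w)-Pv(w)=E_wg$ provided by Lemma 9, and put
$$\Delta\triangleq g+v(w')-v(w),\qquad\text{so that }E_w\Delta=0.$$
When using Condition 2, we subtract from $v$ the constant given by Lemma 10. Then $v$ and $\Delta$ lie in every $\mathcal O_r$.

When $R=1$, the simulation in §3 is just the chain $W$, with a class $j_n$ attached to the customer simulated from $W_n$. The class equals $J$ on the set $\mathcal H\triangleq\{Z\ge2^J\}$, and $\pi(\mathcal H)>0$ by (1) and (2). Thus $j_n$ is a function of the path since its last visit to $\mathcal H$, and $(W_n,j_n)$ has a stationary version. We use $P_\pi$ and $E_\pi$ for this version, and write $Z_n=Z(W_n)$.

For any $R$, a class-$j$ customer starts from a state with $Z>2^{j-1}$ if $j\ge1$, and with $Z<2^{j+1}$ if $j<J$.

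**PROOF OF PROPOSITION 1.** The components of $y$ sum to $Z+X$, and
$$\sum_iy_i^2=\sum_iw_i^2+2w_1V-2ZU+V^2-2UV+sU^2.$$
Since $EV=1$ and $EX=-\epsilon$, it follows that $Eu(y)-u(w)=a-w_1$. Next,
$$(Z')^2-(Z'-Y)^2=2Z'Y-Y^2,\qquad \sum_i(w_i')^2-\sum_iy_i^2=-\sum_i(y_i^-)^2.$$
Hence $u(w')-u(y)=B/\epsilon$, which proves the first claim. Integrating it against $\pi$ and using (2) gives (3). □

**PROOF OF PROPOSITION 2.** Starting $R$ runs from a common state does not change the measure, and neither does passing from one sibling to the next. Customer $k$ moves mass $\omega_k$ from $x_k$ to $x_k'$. Selecting $e_*$ from $e_1,\dots,e_R$ changes the integral of $f$ by
$$R^{j+1}\Big(f(e_*)-\frac1R\sum_if(e_i)\Big).$$
This term has the stated mean and variance bound. All terms are integrable by Condition 1. □

**PROOF OF THEOREM 3.** *The limit theorems.* Put $\kappa\triangleq E_\pi R^{-j_0}$. By Lemma 6,
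$$\frac1n\sum_{k\le n}\omega_kY_k\to\frac\epsilon\kappa,\qquad\frac1n\sum_{k\le n}\omega_kB_k\to\frac{E_\pi B}\kappa\qquad\text{a.s.}$$
This proves consistency. Once the denominator is positive, $\hat\alpha_n-\alpha=\sum\omega_kg_k/\sum\omega_kY_k$. By (5),
$$\sum_{k\le n}\omega_kg_k=M_n+\mu_0v-\mu_nv,\qquad M_n\triangleq\sum_{k\le n}\omega_k\Delta_k+\Sigma_n(v).\tag{A3}$$
Taken in order of execution, the terms of $M_n$ are martingale differences, and there are at most $(J+1)n$ of them.

Let $\xi_n^*\triangleq\max_{k\le n}\xi_k$. For every $p$,
$$E(\xi_n^*)^p\le(nE\xi^{4p})^{1/4}\le Cn^{1/4}.\tag{A4}$$
By (A1), every state met up to customer $n$ satisfies $d\le s\,d(x_1)\xi_n^*$. Also $v,g\in\mathcal O_0$. For fixed $\rho$, $R$ and $J$, it follows that $n^{-1/2}\mu_nv\to0$ in probability. It also follows that the fourth moments of the terms of $M_n$ sum to $O(n^{5/4})=o(n^2)$, which gives the Lindeberg condition.

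By Lemma 6, the sum of the conditional variances of these terms, divided by $n$, converges a.s. to a constant. By Lemma 6 and Proposition 2, this constant is at most $\Theta/\kappa$, where
$$\Theta\triangleq\sum_{j=0}^JR^jE_\pi[\Delta^2;j_0=j]+\sum_{j=0}^{J-1}R^{j+1}E_\pi[v(W_1)^2;\,j_0\le j<j_1]<\infty.$$
Convergence of the conditional variances and the Lindeberg condition imply the martingale CLT (Hall and Heyde 1980, Corollary 3.1). The stated CLT follows, with
$$\sigma^2\le\kappa\,\Theta/\epsilon^2.\tag{A5}$$

Now take $J=\lceil\log_2(1/\epsilon)\rceil$. Lemma 8 gives
$$\kappa\le\sum_{j<J}R^{-j}\pi(Z\le2^{j+1})+R^{-J}\le\begin{cases}C\epsilon(J+1),&R=2,\\ C\epsilon,&R=3.\end{cases}\tag{A6}$$

*Part 1.* For $0\le j<J$, the crossing events $\{j_0\le j<j_1\}$ and $\{j_1\le j<j_0\}$ have the same stationary probability $\lambda_j$. We have $Z_1\ge2^{j+1}$ on the first event and $Z_1\le2^j$ on the second. By stationarity and (2),
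$$2^j\lambda_j\le E_\pi\big[Z_1\big(\mathbf 1(j_0\le j)-\mathbf 1(j_1\le j)\big)\big]=E_\pi[X+Y;j_0\le j]\le\epsilon.$$
On both events, $\max(Z_0,Z_1)\ge2^j$. Lemma 9 gives $v(w')^2\le C+\phi$ with $\phi\in\mathcal O_4$. Hence, by Lemma 8,
$$E_\pi[v(W_1)^2;j_0\le j<j_1]+E_\pi[v(W_1)^2;j_1\le j<j_0]\le C\epsilon2^{-j}.\tag{A7}$$

Since $E_w[g+v(w')]=v(w)$, we have
$$E_w\Delta^2=E_w[v(w')^2-v(w)^2+\chi],\qquad\chi\triangleq2gv(w')+g^2\in\mathcal O_4.$$
Thus $E_\pi\Delta^2=E_\pi\chi\le C\epsilon$. (With (A5), this also proves Remark 2.) Using stationarity once more, together with (A7) and Lemma 8,
$$E_\pi[\Delta^2;j_0>j]\le E_\pi[v(W_1)^2;j_1\le j<j_0]+E_\pi[|\chi|;Z_0\ge2^j]\le C\epsilon2^{-j}.$$
For $R=2$, each summand of $\Theta$ is therefore at most $C\epsilon$. By (A5) and (A6), $\sigma^2\le C(J+1)^2$.

*Part 2.* We have $3^{j_0}\le4z(W_0)^2$ and $\sum_{j<j_1}3^{j+1}\le Cz(W_1)^2$. Hence
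$$\Theta\le CE_\pi\big[z^2\Delta^2+(z')^2v(w')^2\big].$$
Under Condition 2 the integrand is in $\mathcal O_3$, so Lemma 8 gives $\Theta\le C\epsilon$. By (A5) and (A6), $\sigma^2\le C$. □

**PROOF OF THEOREM 4.** Put $L=2^J$, so that $n^{1/8}/2<L\le n^{1/8}$ and $3^J\le L^2$. Every class now has an upper threshold. Since $2^{3/2}<3<4$,
$$c\,z(x_k)^{3/2}\le\omega_k\le C\,z(x_k)^2.\tag{A8}$$
Identity (5) acquires an extra term $3^J[f(w^*)-f(e)]$ whenever a $J$-run returns a state $e$ and the next one begins. There are at most $n$ such restarts.

A state returned by a $j$-run is $x_k'$ for a customer $k$ simulated within that run, and it has $Z\ge2^{j+1}$. For fixed $j$, different runs correspond to different customers.

*An occupation bound.* Apply the modified identity to $f=F_{q+1}$, with $q$ large. We have $f\ge0$ and $3^Jf(w^*)\le1$, while $\omega_kz(x_k)^{-3}\le C$ by (A8). Taking expectations and using (A11) gives $E\sum_{k\le n}\omega_kF_q(x_k)\le Cn$. Since $\omega_k\ge1$,
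$$E\sum_{k\le n}|\phi_k|\le Cn\qquad\text{for every }\phi\in\mathcal O_3,\tag{A9}$$
where $\phi_k$ is the value of $\phi$ for customer $k$.

*The numerator.* We bound each term of (A3), including the restart terms. By Proposition 2, (A8) and (A9),
$$EM_n^2\le CE\sum_{k\le n}\big[z(x_k)^4\Delta_k^2+z(x_k')^4v(x_k')^2\big]\le Cn.$$
Here we used $\sum_{j:\,2^{j+1}\le Z}3^{2j+1}\le Cz^4$.

A restart term is at most $CL^{-4}+L^{-4}z(e)^6|v(e)|$ in absolute value. By (A9), the expected total of these bounds is at most $CnL^{-4}\le Cn^{1/2}$. By (A1) and (A4), $|\mu_0v|+E|\mu_nv|\le CL^2n^{1/4}\le Cn^{1/2}$. Therefore
$$E\Big|\sum_{k\le n}\omega_kg_k\Big|\le Cn^{1/2}.\tag{A10}$$

*The denominator.* Let $A_k\triangleq\sum_{i\le k}\omega_iY_i$. For $b>0$, let $\tau\triangleq n\wedge\inf\{k:A_k>b\}$. Apply the modified identity to $f=z^{1/2}$, for which the restart terms are negative. Optional stopping, (A13) and (A8) give
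$$0\le E\mu_\tau f\le3^J(1+L)^{1/2}+EA_\tau-cE\tau.$$
Moreover, $EA_\tau\le b+L^2E\xi_n^*\le b+Cn^{1/2}$. Hence
$$P(A_n\le b)\le P(\tau=n)\le C(b+n^{1/2})/n.$$

Take $b=nt^{-1/2}$. If $A_n>b$ and $|\tilde\alpha_n-\alpha|>tn^{-1/2}$, then $|\sum_{k\le n}\omega_kg_k|>(tn)^{1/2}$. By (A10), this has probability at most $Ct^{-1/2}$. □

**PROOF OF THEOREM 5.** Let $\mathcal U_0$ be the uniform law on $[1/2,3/2]$. For large $b$, let $\mathcal U_1$ put mass $p=b^{-5/2}$ at $b$ and spread the rest uniformly over an interval chosen to give mean $1$ and variance $1/12$. Since $pb^2\to0$, this interval converges to $[1/2,3/2]$ as $b\to\infty$.

We can therefore choose $c_0,\rho_0,a_0,b_0$ and a lower bound on $p_0$ that serve for all large $b$ and all mixtures of $\mathcal U_0$ and $\mathcal U_1$. Our family consists of these mixtures, for one fixed large $b$. Part 1 follows from the stated dependence of the constants.

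We next show that $\beta$ is large and negative under $\mathcal U_1$. In this calculation $\epsilon\le1/b$, and the constants do not depend on $b$. When $\overline U=b$ we have $-2b\le X\le2-b$, and otherwise $|X|\le4$. By (A1), $w_s-w_1\le3/2$ in steady state, so $Z'\le2s$ whenever $Y>0$.

Let $\psi(t)=((b/2-t)^+)^2$ and $\eta=\pi(Z\le b/2+4)$. By stationarity and convexity,
$$E_\pi[\psi(Z+X)-\psi(Z)]=E_\pi[\psi(Z'-Y)-\psi(Z')]\ge(b-4s)\epsilon.$$
Taylor's formula gives
$$\psi(Z+X)-\psi(Z)\le-2(b/2-Z)^+X+X^2\mathbf 1(Z\le b/2+|X|).$$
Taking expectations and using the explicit bound in Lemma 8,
$$(b-4s)\epsilon\le17\eta+4pb^2\pi(Z\le3b)\le17\eta+C\epsilon b^{1/2}.$$
Thus $\eta\ge c\epsilon b$ for large $b$. Since $Y\ge-(Z+X)$,
$$E_\pi Y^2\ge p\eta(b/2-6)^2\ge c\epsilon b^{1/2}.$$

For $\epsilon\le1/(2s)$, we have $B\le4Y-Y^2/(4s)$ in steady state. Hence $\beta\le4-cb^{1/2}$ under $\mathcal U_1$. Under $\mathcal U_0$, Lemma 8 gives $|\beta|\le C$, and $a$ is the same for both laws. We may therefore fix $b$ and $\rho_1$ so that the two values of $\alpha$ differ by at least $1$ for all $\rho\in[\rho_1,1)$.

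We finish with Le Cam's two-point argument. Write the mixtures as $(\cos^2\theta)\,\mathcal U_0+(\sin^2\theta)\,\mathcal U_1$, where $0\le\theta\le\arcsin1$. Divide this range into $m=\lceil4n^{1/2}\rceil$ equal parts, of length $h\le n^{-1/2}/2$. At some two adjacent division points, the values of $\alpha$ differ by at least $1/m\ge n^{-1/2}/5$.

The Hellinger affinity of the two corresponding laws is at least $\cos h$, by the Cauchy–Schwarz inequality. The total variation distance between their $n$-fold products is thus at most
$$(1-\cos^{2n}h)^{1/2}\le n^{1/2}h\le1/2.$$
The events $\{|\check\alpha-\alpha|<n^{-1/2}/10\}$ for the two values of $\alpha$ are disjoint. Their probabilities under the respective laws therefore sum to at most $3/2$, and one of them is at most $3/4$. □

**LEMMA 6.** *In the simulation of §3, attach nonnegative rewards to customers, as a function of class, state and inputs, and to completed runs, as a function of class and returned state. Let $r_j$ be the stationary reward per step from class-$j$ customers and completed $j$-runs when $R=1$. For general $R$, the total reward up to customer $n$, divided by $n$, converges a.s. to*
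$$\frac{\sum_jR^{-j}r_j}{E_\pi R^{-j_0}}.$$
*The average still has a deterministic a.s. limit if nonnegative rewards are also attached to selections, as a function of the class and the $R$ returned states.*

PROOF. We claim that a $j$-run terminates a.s., that its returned state has the same law as when $R=1$, and that its expected class-$i$ reward is $R^{j-i}$ times that for $R=1$.

When $R=1$, termination follows from (1) and (2). A $0$-run does not depend on $R$. Suppose the claim holds for $j-1$. Instruction 2 then produces a state distributed as the result of one $(j-1)$-run, and it earns $R$ times the expected reward of one such run. So the successive states of the loop in a $j$-run have the same joint law for every $R$, and the claim follows for $j$.

Cut the outermost run into pieces at its visits to $\mathcal H$. By the claim, the states at the cuts are distributed as $W$ watched on $\mathcal H$. This is a positive Harris chain with stationary law $\pi(\cdot\mid\mathcal H)$. Each piece is generated from its initial state with fresh randomness, so the pieces also form a positive Harris chain. The strong law therefore applies to any nonnegative function of a piece.

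By the claim and Kac's formula, the stationary mean class-$i$ reward of a piece is $R^{J-i}r_i/\pi(\mathcal H)$. In particular, its mean number of customers is $R^JE_\pi R^{-j_0}/\pi(\mathcal H)$. Taking ratios proves the lemma. □

**LEMMA 7.** *For $q\ge6s+2$ and $L\ge1$,*
$$(P-I)F_q\le-F_{q-1}+Cz^{-3},\tag{A11}$$
$$(P-I)\Big(\frac{-1}{L+Z}\Big)\le\frac{E_wY}{(L+Z)^2}-\frac{c_0^3}{2(L+Z)^3},\tag{A12}$$
$$(P-I)z^{1/2}\le E_wY-cz^{-3/2}.\tag{A13}$$

PROOF. On the event $4s\xi\le d$, (A1) gives $d'\le d-V$. Also $z'/z\ge1-2s\overline U/d$, because $d\le sz$. On this event, therefore,
$$F_q(w')/F_q(w)\le(1-V/d)^q(1-2s\overline U/d)^{-3},$$
where both $V/d$ and $2s\overline U/d$ are at most $1/4$. Off the event, the ratio is at most $s^q\xi^{q+3}$, and $1<16s^2\xi^2/d^2$. Using Taylor's formula in the first case, we find in both cases that
$$\frac{F_q(w')}{F_q(w)}\le1-\frac{qV-6s\overline U}{d}+\frac{C\xi^{q+5}}{d^2}.$$
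Hence $(P-I)F_q\le(-2d^{q-1}+Cd^{q-2})z^{-3}$, which implies (A11).

For the other two bounds, put $t=X+Y$ and $x=L+Z$. Then
$$\frac1x-\frac1{x+t}=\frac t{x^2}-\frac{t^2}{x^2(x+t)},\qquad \sqrt{z+t}-\sqrt z=\frac{t-(\sqrt{z+t}-\sqrt z)^2}{2\sqrt z}.$$
We have $E_wt\le E_wY$. By (1), the event $t\ge c_0$ has probability at least $c_0$. On that event, $t^2/(x+t)\ge c_0^2/(2x)$ and $(\sqrt{z+t}-\sqrt z)^2\ge c/z$. Taking expectations gives (A12) and (A13). □

**LEMMA 8.** *For $L\ge1$, the following bounds hold.*

1. *$\pi(Z\le L)\le16c_0^{-3}\epsilon L$.*
2. *If $\phi\in\mathcal O_3$, then $E_\pi|\phi|\le C\epsilon$. In particular, $|\beta|\le C$.*
3. *If $\phi\in\mathcal O_4$, then $E_\pi[|\phi|;\max(Z,Z')\ge L]\le C\epsilon/L$.*

PROOF. Integrating (A12) against $\pi$ and using (2) gives
$$E_\pi(L+Z)^{-3}\le2c_0^{-3}\epsilon/L^2.$$
This implies the first bound. With $L=1$, it also gives $E_\pi z^{-3}\le C\epsilon$. Integrating (A11) then yields $\pi F_q\le C\epsilon$ for all large $q$, which proves the second bound. That bound applies to $B$ by (A2). For the third, apply the second to $\xi z\phi$ and recall that $\max(Z,Z')\le\xi z$. □

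**LEMMA 9.** *Let $\bar g(w)\triangleq E_wg$ and $q=6s+2$. There is a function $v$ with $v-Pv=\bar g$ and $|v|\le C(1+F_q)$.*

PROOF. We use the resolvent construction familiar from Glynn and Meyn (1996), keeping the constants uniform in $\rho$. We have $\pi\bar g=0$. By (A2) and Lemma 8, $|\bar g|\le CF_{q-1}$ and $z^{-2}E_wY\le CF_{q-1}/z$. (For a general numerator lying in all of the classes $\mathcal O_r$, one simply increases $q$.)

Let $\Lambda=F_q+A(1-1/z)$, where the constant $A$ is large enough that the negative term in (A12) cancels the last term in (A11). Then
$$(P-I)\Lambda\le-F_{q-1}+CF_{q-1}/z\le-\tfrac12F_{q-1}+C\mathbf 1_K,\tag{A14}$$
where $K=\{Z\le k_0\}$ and $k_0$ does not depend on $\rho$. Integrating (A14) shows that $\pi(K)>0$.

The set $K$ is small, uniformly in $\rho$, by the following standard argument. Start in $K$, and suppose that successive customers all have $V\le a_0$ and $\overline U\ge b_0$. By monotonicity, the state is dominated by that of the deterministic queue with service times $a_0$, interarrival times $b_0/s$, and initial state $(k_0,\dots,k_0)$. In that queue the waiting times fall by $b_0-a_0$ every $s$ customers until they vanish, and the workloads stay bounded.

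So nobody waits after a fixed number of customers, and all earlier work has left after a further fixed number. The state then depends only on the inputs. Hence there are an integer $m$, independent of $\rho$, and a probability law $\nu$ of bounded support, such that $P^m(w,\cdot)\ge p_0^m\nu(\cdot)$ for $w\in K$.

Let $G=\sum_{k\ge0}2^{-k-1}P^k$, so that $(2I-P)G=I$ and $G-I=G(P-I)$. Put $h=(p_0/2)^mG\mathbf 1_K$. Since $G\ge2^{-m}GP^m$, the kernel
$$Q(w,\cdot)\triangleq G(w,\cdot)-h(w)\nu(\cdot)$$
is nonnegative. As $Q1=1-h$, we have $\sum_kQ^kh\le1$. Applying $G$ to (A14) gives $Q\Lambda\le\Lambda-\frac12GF_{q-1}+Ch$. Iterating,
$$\sum_{k\ge0}Q^kGF_{q-1}\le2\Lambda+C.$$

Thus $v\triangleq\sum_kQ^kG\bar g$ converges absolutely and obeys the stated bound. It satisfies $v=G(\bar g+v)-(\nu v)h$. Integrating against $\pi$ gives $\nu v=0$, because $\pi h>0$. Applying $2I-P$ now yields $v-Pv=\bar g$. □

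**LEMMA 10.** *Under Condition 2, there is a number $v_\infty=v_\infty(\rho)$ such that $v-v_\infty\in\mathcal O_r$ for every $r$.*

PROOF. Let $\ell$ be a large integer. The constants below do not depend on $\ell$ or $i$. Choose $q$ so that $|v(w)|\le Cd^q$ and $|v(w')|+|g|\le C(\xi d)^q$. For $1\le i\le\ell$, define
$$S_{\ell,i}\triangleq\{w:\ i\ell^5\le w_1\le\ell^7,\ w_s-w_1\le\ell\}.$$
Let $o_i$ be the oscillation (supremum minus infimum) of $v$ on $S_{\ell,i}$. Then $o_1\le C\ell^q$. We will show that, for every $r$,
$$o_{i+1}\le\tfrac12o_i+C\ell^{-r},\qquad1\le i<\ell.\tag{A15}$$

*Step 1: Discarding large inputs.* Run $W$ from a state with $w_s-w_1\le\ell$, and let $N$ be the first step at which $\xi>\ell$. Before time $N$, the components stay within $\ell$ of each other by (A1), and the first component $W_{n,1}$ moves by at most $\ell$ per step.

Let $\tau$ be a stopping time, bounded by a fixed power of $\ell$, such that $W_{n,1}\ge\ell$ for $n<\tau\wedge N$. Then, for every $r$,
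$$P_w(N\le\tau)\le C\ell^{-r},\qquad\big|v(w)-E_w[v(W_\tau);\tau<N]\big|\le C\ell^{-r}.\tag{A16}$$
To see this, stop the martingale $v(W_n)+\sum_{k\le n}g_k$ at $\tau\wedge N$. Every $g_k$ in the stopped sum with $k<N$ is zero. On $\{N\le\tau\}$, the stopped value is at most $C(\ell\xi_N)^q$ in absolute value. Both bounds follow by summing over the possible values of $N$, because $E[\xi^q;\xi>\ell]$ decays faster than any power of $\ell$.

*Step 2: Descending to a common height.* Define
$$\Gamma\triangleq\{w:\ (i+1)\ell^5-\ell\le w_1\le(i+1)\ell^5,\ w_s-w_1\le\ell\}.$$
Start from $w\in S_{\ell,i+1}$, and let $T$ be the first time at which $W_{n,1}\le(i+1)\ell^5$. For a large integer $p$, put
$$\tau=T\wedge\inf\{n:z(W_n)\ge\ell^p\}\wedge\ell^{2p}.$$
Before $T$, the conditional mean of $Y$ is at most $E[\xi;\xi>\ell]$. Since $z(w)\le C\ell^7$, (A13) and optional stopping give
$$E_wz(W_\tau)^{1/2}+c\ell^{-3p/2}E_w\tau\le C\ell^4.$$
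By Markov's inequality, $P_w(\tau<T)\le C\ell^{4-p/2}$.

On $\{\tau<N\}$ we have $|v(W_\tau)|\le C\ell^q$, and on $\{\tau=T<N\}$ we have $W_\tau\in\Gamma$. Taking $p$ large and using (A16), we see that $v(w)$ is within $C\ell^{-r}$ of an average of values of $v$ on $\Gamma$. Thus $o_{i+1}$ exceeds the oscillation of $v$ on $\Gamma$ by at most $C\ell^{-r}$.

*Step 3: Coupling.* Let $w,\tilde w\in\Gamma$. All of their components lie in an interval $[b,b+2\ell]$. Consider the *free* recursion, obtained by omitting the positive parts in the definition of $w'$, and set $m=4s\ell^3$. We couple the free recursions from $w$ and $\tilde w$ so that they agree at time $m$ with probability at least $1/2$.

Suppose first that $V$ is spread out. Use the same interarrival times in both copies. Give each server $j$ its own i.i.d. stream of service times $V_1^{(j)},V_2^{(j)},\dots$, and let each customer take the next entry from the stream of its server. The successive service times are then i.i.d. and independent of the interarrival times. Define the points
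$$t_k^{(j)}=w_j+V_1^{(j)}+\dots+V_k^{(j)},\qquad k\ge0,\quad1\le j\le s,$$
and define $\tilde t_k^{(j)}$ similarly. To obtain the free state at time $m$, delete the $m$ smallest points, breaking ties by $j$ and then by $k$. Then take the first remaining point of each server and subtract the sum of the $m$ interarrival times.

By Prokhorov (1952), normalized sums of i.i.d. spread-out r.v.s with finite variance converge to the normal law in total variation. Since $|w_j-\tilde w_j|\le2\ell=o(\ell^{3/2})$, the total variation distance between $t_{\ell^3}^{(j)}$ and $\tilde t_{\ell^3}^{(j)}$ tends to zero, uniformly in $w$ and $\tilde w$. Couple them maximally, independently for each server, and use common service times after index $\ell^3$.

With probability tending to one, the two copies then have the same points at all indices $k\ge\ell^3$. By the weak law of large numbers, with probability tending to one both copies also satisfy
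$$t_{\ell^3}^{(j)}\le b+2\ell^3<t_{4\ell^3}^{(j)}\qquad\text{for all }j.$$
On these events, at most $m$ points lie at or below $b+2\ell^3$ in each copy. So both copies delete all points with index $k<\ell^3$, together with the smallest $m-s\ell^3$ of their common points. Their free states at time $m$ therefore agree. The probability of these events does not involve $\rho$.

If instead $s=1$ and $\overline U$ is spread out, use common service times. Couple the two sums of $m$ copies of $\overline U$ so that they differ by $\rho(w-\tilde w)$. The same theorem shows that this succeeds with probability tending to one, uniformly in $\rho$.

In either copy, on $\{m<N\}$ the queue follows the free recursion and $W_m\in S_{\ell,i}$, because $(m+1)\ell\le\ell^5$ for large $\ell$. Applying (A16) to both copies with $\tau=m$ gives
$$|v(w)-v(\tilde w)|\le\tfrac12o_i+C\ell^{-r}.$$
Together with Step 2, this proves (A15).

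*Step 4: Conclusion.* Iterating (A15) gives $o_\ell\le C2^{-\ell}\ell^q+C\ell^{-r}$. So the oscillation of $v$ on $S_{\ell,\ell}$ decays faster than any power of $\ell$, uniformly in $\rho$. For large $\ell$, the sets $S_{\ell,\ell}$ and $S_{\ell+1,\ell+1}$ intersect. Summing the oscillations, we obtain a number $v_\infty$ with $|v_\infty|\le C$ such that, for every $r$,
$$|v-v_\infty|\le C\ell^{-6r}\quad\text{on }S_{\ell,\ell},\qquad\ell\ge\ell_0,$$
where $\ell_0$ is large and does not depend on $\rho$.

Given any state $w$, let $\ell=\lfloor w_1^{1/6}\rfloor$. If $\ell\ge\max(\ell_0,D)$, then $w\in S_{\ell,\ell}$ and $z\le C\ell^6$, so $|v(w)-v_\infty|\le Cz^{-r}$. Otherwise $z\le Cd^6$, and
$$|v(w)-v_\infty|\le Cd^q\le Cd^{q+6r}z^{-r}.\qquad\square$$

## References

Asmussen, S. 1990. Exponential families and regression in the Monte Carlo study of queues and random walks. *Ann. Statist.* **18** 1851–1867.

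———. 1992. Queueing simulation in heavy traffic. *Math. Oper. Res.* **17** 84–111.

———. 2003. *Applied Probability and Queues*, 2nd ed. Springer, New York.

Budde, C. E., A. Hartmanns. 2021. Replicating RESTART with prolonged retrials: An experimental report. *Proc. TACAS 2021*. Springer.

Glynn, P. W., S. P. Meyn. 1996. A Liapounov bound for solutions of the Poisson equation. *Ann. Probab.* **24** 916–931.

Hall, P., C. C. Heyde. 1980. *Martingale Limit Theory and Its Application*. Academic Press, New York.

Henderson, S. G. 1997. Variance reduction via an approximating Markov process. Ph.D. thesis, Stanford University, Stanford, CA.

———, P. W. Glynn. 2002. Approximating martingales for variance reduction in Markov process simulation. *Math. Oper. Res.* **27** 253–271.

———, S. P. Meyn. 2020. Variance reduction in simulation of multiclass processing networks. arXiv:2005.14179.

———, R. Pasupathy. 2026. Combining control variates and likelihood ratios for variance reduction in simulation. arXiv:2611.40226.

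Huber, G. A., S. Kim. 1996. Weighted-ensemble Brownian dynamics simulations for protein association reactions. *Biophys. J.* **70** 97–110.

Kiefer, J., J. Wolfowitz. 1955. On the theory of queues with many servers. *Trans. Amer. Math. Soc.* **78** 1–18.

———, ———. 1956. On the characteristics of the general queueing process, with applications to random walk. *Ann. Math. Statist.* **27** 147–161.

Kingman, J. F. C. 1970. Inequalities in the theory of queues. *J. Roy. Statist. Soc. Ser. B* **32** 102–110.

Marshall, K. T. 1968. Some inequalities in queuing. *Oper. Res.* **16** 651–665.

Minh, D. L. 1987. Simulating GI/G/k queues in heavy traffic. *Management Sci.* **33** 1192–1199.

———, R. M. Sorli. 1983. Simulating the GI/G/1 queue in heavy traffic. *Oper. Res.* **31** 966–971.

Prokhorov, Yu. V. 1952. A local theorem for densities. *Dokl. Akad. Nauk SSSR* **83** 797–800.

Villén-Altamirano, M., J. Villén-Altamirano. 1991. RESTART: A method for accelerating rare event simulations. *Queueing, Performance and Control in ATM (ITC-13)*. North-Holland, Amsterdam, 71–76.

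Wang, C.-L., R. W. Wolff. 2003. Efficient simulation of queues in heavy traffic. *ACM Trans. Model. Comput. Simulation* **13** 62–81.

———, ———. 2005. New estimators for efficient GI/G/1 simulation. *Probab. Engrg. Inform. Sci.* **19** 219–239.

Webber, R. J., D. Aristoff, G. Simpson. 2020. A splitting method to reduce MCMC variance. arXiv:2011.13899.
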